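# Distributional value gradients beyond the smoothness trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Sobolev Bellman operator backs up the joint law of a return and its gradient. It is known to contract when $\gamma\kappa<1$, where $\kappa$ collects worst-case Jacobian bounds, and this has been read as an unavoidable trade-off between smoothness and horizon. We determine exact contraction rates and show that noise can remove the trade-off. Under the Wasserstein distance $W_p$ and the max-sliced energy MMD, the thresholds are $\gamma\rho_p<1$ and $\gamma\rho_{1/2}<1$, where $\rho_p$ is the $L^p$ growth rate of the closed-loop Jacobians. We then construct a plain MMD whose rate is exactly $\gamma\rho_*$, where $\rho_*$ is the spectral radius of the transition operator on $C^1$ functions. No discrepancy that controls the expected value and gradient has a smaller rate. Broad classes of noisy environments have $\rho_*=1$, so contraction holds for every discount, however large the Jacobians are. Finally, for smooth positive transition densities on a cube, we construct a multi-step world model for which the original inequalities hold with $\kappa=1$.

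## 1 Introduction

In continuous control, an actor improves by following the action-gradient of a learned critic. It therefore matters whether temporal-difference updates converge in their gradients as well as their values. *Two lines of work frame the question:*

- **Sobolev temporal difference.** Gradient targets can be obtained by differentiating a world model (Heess et al., 2015; D'Oro & Jaśkowski, 2020). Debes & Tuytelaars (2026a) combine this with distributional RL (Bellemare et al., 2017). They prove contraction under Wasserstein distances and max-sliced Maximum Mean Discrepancy (MSMMD) when a worst-case condition of the form $\gamma\kappa<1$ holds. They conclude that large environment Jacobians force a smaller $\gamma$.
- **Matrix discounting.** The Sobolev backup is a multivariate backup with a matrix discount. The general theory of Debes & Tuytelaars (2026b) covers many max-sliced divergences, but also requires every discount matrix to have norm below one.

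At $\gamma=0.99$, these conditions tolerate about one percent of expansion, in the worst direction, at the worst state. Even stable linear systems can violate them.

**Paper contributions.** Theorem 1 replaces the worst-case condition by a necessary and sufficient one and gives the exact rate. Our main result, Theorem 2, goes past that threshold: under a suitable plain MMD, the same operator attains the best rate available to any discrepancy that controls the mean value and gradient. Theorem 3 gives an explicit one-step contraction for the action-gradient operator, with a factor independent of the policy. Theorem 4 obtains $\kappa=1$ in the original metrics by changing how trajectories are sampled. None of these results needs the coupling or lifting hypotheses of the earlier action-gradient theorems.

## 2 Background

### 2.1 Notation and assumptions

The state and action spaces are closed convex sets with nonempty interior. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^d$, with action dimension $d_a$, transition law $P(\cdot\mid x)$ and discount $\gamma\in(0,1)$. A one-step *world model* and a policy generate
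$$
s'=f(x,\varepsilon_f),\qquad r=r(x,\varepsilon_r),\qquad a'=\pi(s',\varepsilon_\pi),\qquad x'=(s',a')
$$
from independent noises. These maps are measurable, and $C^1$ in their first argument with uniformly bounded Jacobians. Fix constants with
$$
|r|\le R,\qquad |\nabla_x r|\le L_r,\qquad \|\partial_s\pi\|\le L_\pi,\qquad \|\partial x'/\partial x\|\le L,\quad L>1 .
$$
None of them is assumed small. Iterating from $x_0=x$ gives a trajectory $(x_t)$, Jacobians $J_n=\partial x_n/\partial x$, the return $Z^\pi(x)=\sum_t\gamma^t r_t$, and $Q^\pi=\mathbb EZ^\pi$.

The space $C_b^1$ has norm $\|h\|_{C^1}=\|h\|_\infty+\|\nabla h\|_\infty$. A *critic* is a random function $Z$ on $\mathcal X$, independent of the trajectory, whose $C^1$ norm is bounded by a deterministic constant. Constants $c,C>0$ may change between lines and never depend on $n$ or $x$.

### 2.2 Sobolev temporal difference as an affine operator

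The backup of a critic is $TZ(x)=r+\gamma Z(x')$. By the chain rule, the Sobolev law $\eta(x)=\mathrm{Law}(Z(x),\nabla Z(x))$ is updated to
$$
(T\eta)(x)=\mathrm{Law}\big(r+\gamma z,\ \nabla r+\gamma J_1^\top g\big),\qquad (z,g)\sim\eta(x'). \tag{1}
$$
This is the *complete* operator of Debes & Tuytelaars (2026a). It acts on any measurable family of laws. Keeping only $(Z,\nabla_aZ)$ gives their *action-gradient* operator. (Their displayed matrix for the complete operator omits a block $f_a^\top$ that appears in their action-gradient formula. We follow the chain rule.)

For a pseudometric $D$ on a $T$-invariant class of critics, let $\operatorname{rate}(D)$ be the infimum of the $\lambda>0$ for which some $C$ satisfies
$$
D(T^nZ_1,T^nZ_2)\le C\lambda^nD(Z_1,Z_2)\qquad\text{for all }n,Z_1,Z_2. \tag{2}
$$
If (2) holds, then $T$ is $\lambda$-Lipschitz for $\sup_{n\ge0}\lambda^{-n}D(T^n\cdot,T^n\cdot)$, which lies between $D$ and $CD$. Conversely, being $\lambda$-Lipschitz for a pseudometric equivalent to $D$ implies (2). Thus *$\operatorname{rate}(D)<1$ exactly when $T$ is a strict contraction for a pseudometric equivalent to $D$*.

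## 3 A new discrepancy

The law of $\nabla Z$ depends on the chosen reparameterization. Part of it does not: for every $C^1$ function $\psi$,
$$
\mathbb E[\psi'(Z)\nabla Z]=\nabla\,\mathbb E\psi(Z). \tag{3}
$$
So the return laws determine $\mathbb E[\nabla Z\mid Z]$. This conditional mean gives the gradient of the expected return and of every smooth expected utility. We design a kernel that measures it and ignores the remaining gradient noise.

Fix $B>R/(1-\gamma)$ and $I=[-B,B]$. The class $\mathcal C_B$ of critics with values in $I$ is $T$-invariant. Let $k_m$ be the Matérn kernel on $\mathbb R$ with spectral density $(1+\omega^2)^{-m}$. On $I$, its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^m(I)$, with an equivalent norm. Define
$$
K_m\big((z,g),(z',g')\big)=k_m(z,z')\,\big(1+\langle g,g'\rangle\big).
$$
Distances between critics are distances between their Sobolev laws, and a bar denotes the supremum over $x$.

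**Proposition 1.** *On $\mathcal C_B$, $\overline{\mathrm{MMD}}_{K_m}(Z_1,Z_2)=0$ if and only if $Z_1(x)$ and $Z_2(x)$ have the same law for every $x$. Moreover,*
$$
\|\mathbb EZ_1-\mathbb EZ_2\|_{C^1}\le C\,\overline{\mathrm{MMD}}_{K_m}(Z_1,Z_2).
$$

The proof is in Appendix B.1.

## 4 Theoretical results

We begin with the two distances used in earlier work. For $1\le p<\infty$ put $D_p=\bar W_p$. Let $D_{1/2}=\overline{\mathrm{MSMMD}}$ for the energy kernel $-|z-z'|$. Its value on one slice is $\sqrt2$ times the $L^2$ distance between distribution functions. Set $\alpha=\min\{1,p\}$ and
$$
\mu_p(n)=\sup_x\big(\mathbb E\|J_n\|^p\big)^{1/p},\qquad \rho_p=\limsup_n\mu_p(n)^{1/n}.
$$
Define $\mu_p^a$ and $\rho_p^a\le\rho_p$ in the same way from $\partial x_n/\partial a$. Define $\operatorname{rate}^a$ by evaluating the left side of (2) on $(Z,\nabla_aZ)$ only.

**Theorem 1 (Exact rates under Wasserstein and MSMMD).** *For $p\in\{\frac12\}\cup[1,\infty)$, on the class of all critics,*
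$$
\boxed{\ \operatorname{rate}(D_p)=\big(\gamma\max\{1,\rho_p\}\big)^\alpha,\qquad \operatorname{rate}^a(D_p)=\big(\gamma\max\{1,\rho_p^a\}\big)^\alpha.\ }
$$

1. *If $\gamma\rho_p<1$, the iterates of every critic converge geometrically in $D_p$ to*
$$\eta^\pi(x)=\mathrm{Law}\Big(Z^\pi,\ \sum_t\gamma^tJ_t^\top(\nabla r)(x_t,\varepsilon_{r,t})\Big).$$
*This is the only fixed point at finite distance from $\delta_0$. If only $\gamma\rho_p^a<1$, the convergence holds for the return and action coordinates.*
2. *Let $p\ge1$. If the iterates of all critics have a common limit in $\bar W_p$, then $\gamma\rho_p<1$. If their action-gradient laws do, then $\gamma\rho_p^a\le1$.*

The proof is in Appendix A, which also shows that convergence in $D_{1/2}$ implies convergence in the multiquadric MSMMD.

Always $\rho_p\le L$, and the gap can be arbitrarily large. For linear dynamics and a linear policy, $\rho_p$ is the spectral radius of the closed-loop matrix. Every stabilizing linear policy is therefore covered at every discount.

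**An optimal tractable discrepancy.** Let $\mathcal Ph(x)=\mathbb Eh(x')$, and let
$$
\rho_*=\lim_n\|\mathcal P^n\|_{C_b^1\to C_b^1}^{1/n}.
$$
This number depends only on the transition law and the policy. Since $\mathcal P1=1$ and $\nabla\mathcal P^nh=\mathbb E[J_n^\top\nabla h(x_n)]$, we have $1\le\rho_*\le\max\{1,\rho_1\}$. Unlike $\rho_1$, it benefits from cancellation inside this expectation.

**Theorem 2 (Optimal Sobolev contraction).** *Let $m\ge2$ be an integer with $\gamma^{m-1/2}L\le1$. On $\mathcal C_B$,*
$$
\boxed{\ \operatorname{rate}\big(\overline{\mathrm{MMD}}_{K_m}\big)=\gamma\rho_*.\ }
$$

1. *Every finite pseudometric $D$ on $\mathcal C_B$ with $\|\mathbb EZ_1-\mathbb EZ_2\|_{C^1}\le CD(Z_1,Z_2)$ has $\operatorname{rate}(D)\ge\gamma\rho_*$. If $\gamma\rho_*>1$, the mean gradients of the iterates of some critic are unbounded.*
2. *Let $\gamma\rho_*<\lambda<1$, $Z\in\mathcal C_B$ and $Z_n=T^nZ$. For every $\psi\in H^{m+1}(I)$, the function $\mathbb E\psi(Z^\pi)$ belongs to $C^1_b$, and*
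$$
\sup_x\big|\mathbb E[\psi'(Z_n)\nabla Z_n]-\nabla\mathbb E\psi(Z^\pi)\big|\le C\lambda^n\|\psi\|_{H^{m+1}}.
$$

Ordinary value iteration has rate $\gamma\rho_*$ in $C_b^1$, by the definition of $\rho_*$. Theorem 2 says that the gradient of the whole return distribution converges under the same condition and at the same rate. Noise often makes that condition automatic.

**Proposition 2.** *We have $\rho_*=1$ in each of the following cases.*

1. *The map $x\mapsto P(\cdot\mid x)$ is Lipschitz in total variation.*
2. *$\mathcal S$ is a Euclidean space and the closed-loop state chain has the law of*
$$s_{t+1}=\mathsf As_t+\mathsf B\big(u(s_t)+\zeta_t\big).$$
*Here $u$ is Lipschitz, the $\zeta_t$ are independent standard Gaussian vectors, and $\mathsf A+\mathsf B\mathsf K$ has spectral radius below one for some $\mathsf K$.*

The second case allows degenerate noise. It includes deterministic dynamics $s'=\mathsf As+\mathsf B(u_0(s)+a)$ with $(\mathsf A,\mathsf B)$ stabilizable, under any amount of isotropic Gaussian policy noise. The policy itself need not be stabilizing.

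**Contraction with action-gradients only.** The action-gradient theorems of Debes & Tuytelaars (2026a) assume that differences in $(Z,\nabla_aZ)$ control differences in $\nabla_sZ$. This restricts the critics, as comparing $\epsilon\sin(s^1/\epsilon)$ with $0$ shows. The next result holds for all critics. For $g,g'\in\mathbb R^{d_a}$ and $\beta>0$, put
$$
K^a_\beta\big((z,g),(z',g')\big)=-|z-z'|+\beta\,e^{-|z-z'|}\langle g,g'\rangle .
$$

**Theorem 3 (Action-gradient contraction at every discount).** *Suppose that*
$$\Big|\int w\,dP(\cdot\mid s,a)-\int w\,dP(\cdot\mid s,\tilde a)\Big|\le L_P\|w\|_\infty|a-\tilde a|$$
*for all $s,a,\tilde a$ and bounded measurable $w$. Then the action-gradient laws of any two critics satisfy*
$$
\boxed{\ \overline{\mathrm{MMD}}_{K^a_\beta}(TZ_1,TZ_2)\le\sqrt{\gamma\big(1+\beta d_a(L_P^2+L_r^2)\big)}\ \ \overline{\mathrm{MMD}}_{K^a_\beta}(Z_1,Z_2).\ }
$$
*For each $\gamma<1$ the factor is below one when $\beta$ is small enough. In that case $\mathbb E[\psi'(T^nZ)\nabla_aT^nZ]$ converges uniformly and geometrically to $\nabla_a\mathbb E\psi(Z^\pi)$ whenever $\psi'\in H^1(\mathbb R)$.*

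For $s'=f_0(s,a)+\sigma\zeta$ with standard Gaussian $\zeta$, Pinsker's inequality gives $L_P\le\sup\|\partial_af_0\|/\sigma$. Neither the state Jacobian nor the policy enters the factor. Theorems 2 and 3 and Proposition 2 are proved in Appendix B.

**Trade-off interpretation.** The constraint imposed by the environment is $\gamma\rho_*<1$. When the dynamics and policy are deterministic there is no cancellation, so $\rho_*=\max\{1,\rho_1\}$ and the trade-off is real. Under Proposition 2 it disappears. Any remaining failure in Wasserstein distance comes from the residual $\nabla Z-\mathbb E[\nabla Z\mid Z+\tau\zeta]$, as the next section shows.

## 5 Approach

We give two ways to recover Wasserstein guarantees when $\gamma\rho_p\ge1$.

**Regressing the gradient on the return.** The first keeps the operator and changes how its output is read.

**Corollary 2.1.** *Let $\gamma\rho_*<\lambda<1$, $\tau>0$ and $Z_n=T^nZ$ with $Z\in\mathcal C_B$. For an independent $\zeta\sim\mathcal N(0,1)$, set $\widehat G_n=\mathbb E[\nabla Z_n\mid Z_n+\tau\zeta]$. There is a random vector $\widehat G^\pi$ with mean $\nabla Q^\pi$ such that, for every $1\le p<\infty$,*
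$$
\bar W_p\big(\mathrm{Law}(Z_n,\widehat G_n),\ \mathrm{Law}(Z^\pi,\widehat G^\pi)\big)\le C_{p,\tau}\lambda^n .
$$

**Multi-step world model.** The second keeps the metrics and the full pathwise gradient. An *$N$-step world model* is a random $C^1$ map $x\mapsto(x_1,\dots,x_N)$, with uniformly bounded Jacobian, that has the true trajectory law at every $x$. Its backup is
$$
T_NZ(x)=\sum_{t<N}\gamma^tr_t+\gamma^NZ(x_N).
$$
This is operator (1) for the $N$-step process, and it produces the same return laws as $T^N$.

**Theorem 4 (Contraction with $\kappa=1$).** *Let $\mathcal S=[0,1]^k$. Suppose $P(\cdot\mid x)$ has a density $q(s'\mid x)\ge\delta>0$ that is $C_b^1$ in $(s',x)$. There are an integer $N$ and an $N$-step world model, both independent of $\gamma$ and of the reward, such that*
$$
\boxed{\ \begin{aligned}\bar W_p(T_N\eta_1,T_N\eta_2)&\le\gamma^N\,\bar W_p(\eta_1,\eta_2),\\ \overline{\mathrm{MSMMD}}(T_N\eta_1,T_N\eta_2)&\le\gamma^{N/2}\,\overline{\mathrm{MSMMD}}(\eta_1,\eta_2).\end{aligned}\ }
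$$
*This holds for all $1\le p<\infty$, and for both the energy and multiquadric kernels. The unique fixed point at finite distance from $\delta_0$ is the Sobolev law of a critic whose return laws are those of $Z^\pi$. For a fixed environment, $N=O(\log(2+L_\pi))$.*

The model samples the endpoint first and then fills in the path. Mixing makes the endpoint nearly independent of $x$, so its Jacobian can be made small. The corollary is proved in Appendix B.5 and the theorem in Appendix C.

## 6 Results on a toy environment

One example separates these guarantees. Take $\mathcal S=\mathcal A=[0,1]$, $\pi(s)=s$, $M\ge4$, and
$$
q(y\mid s,a)=1+\tfrac12\sin(Ma)\,(2y-1).
$$

**Proposition 3.** *Every one-step world model of this environment has $\rho_1^a\ge M/40$.*

Let $M>40/\gamma$. By Theorem 1, no one-step model gives a common limit in any $\bar W_p$, even for action-gradient laws. Sharpening $\kappa$ cannot help here. In contrast, $\rho_*=1$ by Proposition 2, so Theorem 2 gives rate $\gamma$. Theorem 3 applies with $L_P=M/4$, and Theorem 4 applies with $\delta=\frac12$.

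## 7 Related works

**Gradient-informed training.** The operator and its first contraction theorems are due to Debes & Tuytelaars (2026a). Wang et al. (2023) relate nonsmooth policy objectives to Lyapunov exponents exceeding $\log(1/\gamma)$. Parmas et al. (2018) observe that pathwise gradients can explode while likelihood-ratio gradients remain well behaved. The gap between $\rho_1$ and $\rho_*$ is a counterpart of their observation. Jankowiak & Obermeyer (2018) exploit the non-uniqueness of pathwise gradients, and Hong (2009) identifies quantile sensitivities with conditional means of gradients.

**Distributional RL.** Debes & Tuytelaars (2026b) prove the general norm-based theorem for max-slicing. They also show that such a bound can fail for standard MMD kernels, and that max-slicing can bias sample gradients. Debes & Tuytelaars (2026c) characterize contractive kernels under scalar discounting. Our kernels instead use identity (3), which ties the gradient coordinates to the return. Rudd-Jones et al. (2026) prove $W_1$-Lipschitz continuity of return laws in chaotic systems under a statistical stability assumption. Our proof of Theorem 2 combines the triangular moment recursion of Sobel (1982) with the scaling idea behind the ideal metrics of Zolotarev (1976). The return part of Theorem 3 is the Cramér contraction of Rowland et al. (2018).

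**Markov chains and model-based RL.** Moment growth rates of matrix products are classical for random affine recursions (Kesten, 1973). Stachurski & Zhang (2021) use spectral-radius conditions for state-dependent discounting. The upper bound in Theorem 1 follows those ideas. Proposition 2 uses asymptotic coupling (Hairer et al., 2011), and Theorem 4 uses the triangular map of Rosenblatt (1952). Song et al. (2026) use multi-step models to shorten backpropagation paths.

## 8 Conclusion, limitations and future work

We found the exact rates of the Sobolev Bellman operator under Wasserstein distances and the energy MSMMD. We also constructed a plain MMD with the optimal rate $\gamma\rho_*$. In many noisy environments, large Jacobians therefore place no restriction on the discount.

The results concern exact policy evaluation, without sampling or approximation error. The new kernels do not distinguish gradient laws with the same conditional mean. The order $m$ grows as $\gamma\to1$, and the constants in Theorem 2 and Corollary 2.1 may be large. For the multiquadric kernel we prove sufficiency of $\gamma\rho_{1/2}<1$ for convergence, but not an exact rate. The model in Theorem 4 depends on the policy, and learning it efficiently is left open.

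## Appendix A. Results with Wasserstein and MSMMD

The first lemma is the conditioning argument of Debes & Tuytelaars (2026a), with an expectation kept in place of a supremum over noise.

**Lemma 1 (Random affine backups).** *Let $(S\eta)(x)=\mathrm{Law}(b+AH)$, where $H\sim\eta(x')$ conditionally on the random triple $(b,A,x')$. The matrix $A$ may be rectangular. Then*
$$
D_p(S\eta_1,S\eta_2)\le\sup_x\big(\mathbb E\|A\|^p\big)^{\alpha/p}\,D_p(\eta_1,\eta_2).
$$
*If $\|A\|\le1$, the bound for $p=\frac12$ also holds for the multiquadric kernel $-\sqrt{1+h^2|z-z'|^2}$.*

*Proof.* Condition on $(b,A,x')$. For $p\ge1$, pushing a coupling through the affine map multiplies its cost by at most $\|A\|^p$. Then average, using convexity of $W_p^p$ under mixtures (Villani, 2009, Theorem 4.8).

For $p=\frac12$, fix a unit vector $\theta$. The slice $\langle\theta,b+AH\rangle$ is a translate of $|A^\top\theta|\langle\theta',H\rangle$ for a unit vector $\theta'$. The $L^2$ distance between distribution functions is translation invariant, and dilation by $t\ge0$ multiplies it by $\sqrt t$. Average using Minkowski's inequality.

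The multiquadric MMD is also translation invariant and convex under mixtures. Dilation by $t\in[0,1]$ multiplies it by at most $\sqrt t$ (Debes & Tuytelaars, 2026a). The same argument therefore applies. ∎

**Proof of Theorem 1.** We treat the complete operator. For the action version, keep only the action columns of $J_n$ and the corresponding output coordinates.

Let $\Lambda_n$ be the best constant in $D_p(T^nZ_1,T^nZ_2)\le\Lambda_nD_p(Z_1,Z_2)$, and put $w_n=(\gamma^n\max\{1,\mu_p(n)\})^\alpha$. The rate formulas follow from
$$
c\,w_n/\sqrt n\le\Lambda_n\le2w_n\qquad(n\ge1). \tag{4}
$$

**Step 1: Upper bound.** The Sobolev law of $T^nZ$ is that of $b_n+A_nH$, where
$$
A_n=\gamma^n\operatorname{diag}(1,J_n^\top),\qquad H=(Z,\nabla Z)(x_n).
$$
For fixed $n$, the vector $b_n$ is bounded and does not depend on $Z$. Since $\|A_n\|^p\le\gamma^{np}(1+\|J_n\|^p)$, Lemma 1 gives the upper bound. It holds for arbitrary measurable families of laws.

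**Step 2: Scaling away the rewards.** Let $d_p$ denote the distance at a single $x$. It is homogeneous of degree $\alpha$. Comparing the critics $tZ$ and $0$ gives
$$
d_p\big(\mathrm{Law}(b_n/t+A_nH),\mathrm{Law}(b_n/t)\big)\le\Lambda_nD_p(Z,0).
$$
A perturbation of size at most $\epsilon$ moves a law by $O(\epsilon^\alpha)$ in $d_p$. For $p=\frac12$, this follows from $\mathrm{MMD}^2\le2W_1$ on each slice. Letting $t\to\infty$ yields
$$
d_p\big(\mathrm{Law}(A_nH),\delta_0\big)\le\Lambda_nD_p(Z,0). \tag{5}
$$

**Step 3: Test critics.** Taking $Z=1$ in (5) gives $\Lambda_n\ge\gamma^{n\alpha}$. Next take $Z^i(x)=\sin(x^i+\vartheta)$, where $\vartheta$ is a uniform random phase. The $j$th gradient coordinate of $A_nH$ is
$$
Y_{ij}=\gamma^n(J_n)_{ij}\cos\vartheta',
$$
with $\vartheta'$ uniform and independent of the trajectory. For $p\ge1$, (5) gives $\|Y_{ij}\|_{L^p}\le\Lambda_n$. Summing over $i,j$ proves the lower bound.

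For $p=\frac12$, put $S(t)=\Pr(|Y_{ij}|>t)$. Slicing along that coordinate in (5) gives
$$
\int_0^\infty S(t)^2dt\le2\int_0^\infty\big[\Pr(Y_{ij}>t)^2+\Pr(Y_{ij}<-t)^2\big]dt\le C\Lambda_n^2 .
$$
Since $|Y_{ij}|\le(\gamma L)^n$, Cauchy–Schwarz gives
$$
\mathbb E|Y_{ij}|^{1/2}\le\gamma^{n/2}+\int_{\gamma^n}^{(\gamma L)^n}\frac{S(t)}{2\sqrt t}\,dt\le\Lambda_n+C\sqrt{n\log L}\,\Lambda_n .
$$
Summing over $i,j$ completes (4).

**Step 4: The fixed point.** If $\gamma\rho_p<1$, then $\sum_n\mathbb E(\gamma^n\|J_n\|)^\alpha<\infty$. Hence $\sum_n\gamma^n\|J_n\|<\infty$ almost surely, and $b_n+A_nH$ converges almost surely to the vector defining $\eta^\pi$.

Both distances are lower semicontinuous under weak convergence; for $p=\frac12$ this is Fatou's lemma on each slice. Therefore
$$
D_p(T^nZ,\eta^\pi)\le D_p(Z,TZ)\sum_{k\ge n}\Lambda_k,
$$
which decays geometrically. For the complete operator, splitting off the first transition gives $T\eta^\pi=\eta^\pi$. Step 1 and $w_n\to0$ give uniqueness.

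**Step 5: The converse.** A common limit has uniformly bounded $p$th moments, because it is at finite distance from some iterate. The $j$th coordinate of $\nabla T^n(tZ^i)-\nabla T^n0$ is $tY_{ij}$. Thus
$$t\limsup_n\sup_x\|Y_{ij}\|_{L^p}\le C$$
with $C$ independent of $t$. It follows that $\gamma^n\mu_p(n)\to0$. In the action case this gives $\gamma\rho_p^a\le1$. In the complete case, the Markov property gives $\mu_p(n+k)\le\mu_p(n)\mu_p(k)$. Hence $\rho_p=\inf_n\mu_p(n)^{1/n}<1/\gamma$. ∎

**Multiquadric convergence.** Let $G(t)\ge0$ be the squared MMD for the kernel $e^{-th^2|z-z'|^2}$. The identity $\sqrt u=c\int_0^\infty(1-e^{-tu})t^{-3/2}dt$ expresses the squared multiquadric MMD as $c\int_0^\infty e^{-t}t^{-3/2}G(t)\,dt$. This formula also defines it for laws without a first moment. Dropping $e^{-t}$ gives $h$ times the squared energy MMD, by Tonelli and Plancherel. So the supremum multiquadric MSMMD is at most $\sqrt h\,D_{1/2}$.

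## Appendix B. Results with plain MMD

For two critics and a test function $\chi$, define the following functions of $x$:
$$
U[\chi]=\mathbb E\chi(Z_1)-\mathbb E\chi(Z_2),\qquad V[\chi]=\mathbb E[\chi(Z_1)\nabla Z_1]-\mathbb E[\chi(Z_2)\nabla Z_2].
$$
Identity (3) reads $V[\psi']=\nabla U[\psi]$. A superscript $+$ refers to the pair $(TZ_1,TZ_2)$. With $\chi_r(z)=\chi(r+\gamma z)$, equation (1) gives
$$
\begin{aligned}
U^+[\chi](x)&=\mathbb E\,U[\chi_r](x'),\\
V^+[\chi](x)&=\mathbb E\big[\nabla r\;U[\chi_r](x')+\gamma J_1^\top V[\chi_r](x')\big].
\end{aligned} \tag{6}
$$

### B.1 Proof of Proposition 1

The squared MMD is additive in the kernel, so at each $x$,
$$
\mathrm{MMD}_{K_m}^2=\sup_{\|\chi\|\le1}U[\chi]^2+\sum_{i=1}^d\sup_{\|\chi\|\le1}V_i[\chi]^2, \tag{7}
$$
where the norm is that of the RKHS of $k_m$. Since $H^m(I)$ is dense in $C(I)$, the first term vanishes only when the return laws agree. If they agree at every $x$, then $U=0$, and (3) gives $V=0$. The inequality follows by testing $U$ on $z$ and $V$ on $1$. ∎

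### B.2 Proof of Theorem 2

We split each test function into a polynomial and a remainder. Polynomials benefit from the cancellation measured by $\rho_*$. The remainder is scaled by a power of $\gamma$ high enough to absorb $L$. Let
$$
\mathcal H_0=\big\{\chi\in H^m(I):\ \chi^{(j)}(0)=0\text{ for }0\le j<m,\ \ \|\chi^{(m)}\|_{L^2(I)}\le1\big\}.
$$

**Lemma 2.** *If $\chi\in\mathcal H_0$ and $|r|\le R$, then*
$$\chi_r(z)=\sum_{i=0}^{m-1}c_iz^i+\gamma^{m-1/2}\tilde\chi(z)$$
*with $\tilde\chi\in\mathcal H_0$ and $|c_i|\le C(m,B)$.*

*Proof.* Note that $r+\gamma I\subset I$. Take $c_i=\gamma^i\chi^{(i)}(r)/i!$. Repeated integration from $0$ and Cauchy–Schwarz bound these coefficients. The remainder $\tilde\chi$ has vanishing derivatives of order below $m$ at $0$. Also $\tilde\chi^{(m)}(z)=\sqrt\gamma\,\chi^{(m)}(r+\gamma z)$, whose $L^2(I)$ norm is at most one. ∎

**Step 1: Equivalent coordinates.** Fix $\sigma>\rho_*\ge1$ and put $\|h\|_*=\sup_{n\ge0}\sigma^{-n}\|\mathcal P^nh\|_{C^1}$. This norm is equivalent to $\|\cdot\|_{C^1}$, and $\|\mathcal Ph\|_*\le\sigma\|h\|_*$. Define
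$$
e_j=\|U[z^j]\|_*\quad(1\le j\le m),\qquad e_{m+1}=\sup_{\chi\in\mathcal H_0}\|U[\chi]\|_\infty,\qquad e_{m+2}=\sup_{\chi\in\mathcal H_0}\|V[\chi]\|_\infty .
$$
Each $\chi$ in the unit ball of $H^m(I)$ is a polynomial of degree below $m$ with bounded coefficients, plus a bounded multiple of an element of $\mathcal H_0$. Conversely, $\mathcal H_0$ and the monomials $1,z,\dots,z^m$ are bounded in $H^m(I)$. Also
$$
U[1]=0,\qquad V[z^i]=\nabla U[z^{i+1}]/(i+1). \tag{8}
$$
By (7) and (8), $\sum_je_j$ and $\overline{\mathrm{MMD}}_{K_m}$ are equivalent, with constants independent of the critics.

**Step 2: Polynomials.** Given $x$, the reward is independent of $x'$. Hence (6) gives
$$
U^+[z^j]=\gamma^j\,\mathcal PU[z^j]+\sum_{i=1}^{j-1}\binom ji\gamma^i\,\mathbb E[r^{j-i}]\;\mathcal PU[z^i].
$$
Each function $x\mapsto\mathbb E[r^{j-i}]$ lies in $C_b^1$, so multiplication by it is bounded for $\|\cdot\|_*$. Therefore
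$$
e_j^+\le\gamma^j\sigma\,e_j+C\sum_{i<j}e_i\qquad(1\le j\le m).
$$

**Step 3: Remainders.** Insert Lemma 2 into (6), and use (8) for the polynomial terms. This gives
$$
e_{m+1}^+\le\gamma^{m-1/2}e_{m+1}+C\sum_{i\le m}e_i,\qquad e_{m+2}^+\le\gamma^{m+1/2}L\,e_{m+2}+C\sum_{i\le m+1}e_i .
$$

**Step 4: Contraction.** These $m+2$ inequalities form a triangular system. By the choice of $m$, every diagonal coefficient is at most $\gamma\sigma$. For $0<\epsilon<1$, the pseudometric $E=\sum_j\epsilon^je_j$ thus satisfies
$$
E^+\le\Big(\gamma\sigma+\frac{C\epsilon}{1-\epsilon}\Big)E .
$$
It is equivalent to $\overline{\mathrm{MMD}}_{K_m}$. Letting $\epsilon\downarrow0$ and then $\sigma\downarrow\rho_*$ shows that the rate is at most $\gamma\rho_*$.

**Step 5: Optimality.** For a deterministic critic $h\in\mathcal C_B$,
$$
\mathbb ET^nh-\mathbb ET^n0=\gamma^n\mathcal P^nh .
$$
Suppose $D$ is as in part 1 and satisfies (2). Then $\sup_n(\gamma/\lambda)^n\|\mathcal P^nh\|_{C^1}<\infty$. By scaling, this holds for every $h\in C_b^1$. The uniform boundedness principle gives $\gamma\rho_*\le\lambda$. By Proposition 1 this applies to $\overline{\mathrm{MMD}}_{K_m}$, which proves the rate formula.

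If $\gamma\rho_*>1$, the same principle provides $h\in\mathcal C_B$ with $\gamma^n\|\mathcal P^nh\|_{C^1}$ unbounded. Since $\gamma^n\|\mathcal P^nh\|_\infty\to0$, the mean gradients of $T^nh$ or of $T^n0$ are unbounded.

**Step 6: The limit.** Apply (2) to the pair $(TZ,Z)$. Uniformly in $x$,
$$
\big|\mathbb E\chi(Z_{n+1})-\mathbb E\chi(Z_n)\big|+\big|\mathbb E[\chi(Z_{n+1})\nabla Z_{n+1}]-\mathbb E[\chi(Z_n)\nabla Z_n]\big|\le C\lambda^n\|\chi\|_{H^m}. \tag{9}
$$
Taking $\chi=\psi$ and $\chi=\psi'$ shows that $\mathbb E\psi(Z_n)$ is Cauchy in $C^1_b$. Along a common trajectory, $|Z_n-Z^\pi|\le2B\gamma^n$, so the limit is $\mathbb E\psi(Z^\pi)$. Summing (9) proves part 2. ∎

### B.3 Proof of Proposition 2

Let $\bar{\mathcal P}$ be the transition operator of the closed-loop state chain, and put $\bar h(s)=\mathbb Eh(s,\pi(s,\varepsilon_\pi))$. Then
$$
\mathcal P^nh(x)=\mathbb E\,(\bar{\mathcal P}^{n-1}\bar h)\big(f(x,\varepsilon_f)\big).
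$$
In case 1, this function is $C\|h\|_\infty$-Lipschitz for all $n\ge1$. Hence $\sup_n\|\mathcal P^n\|<\infty$ and $\rho_*=1$.

In case 2, it suffices to bound the Lipschitz constant of $\bar{\mathcal P}^n\bar h$ by $C\|\bar h\|_{C^1}$. Run the chain from $s$, and set
$$\Delta_t=(\mathsf A+\mathsf B\mathsf K)^t(\tilde s-s),\qquad \tilde s_t=s_t+\Delta_t.$$
Then
$$
\tilde s_{t+1}=\mathsf A\tilde s_t+\mathsf B\big(u(\tilde s_t)+\zeta_t+v_t\big),\qquad v_t=\mathsf K\Delta_t+u(s_t)-u(\tilde s_t).
$$
The shift $v_t$ depends only on earlier noises, and $\sum_t|v_t|^2\le C|s-\tilde s|^2$. By the chain rule for relative entropy, the law of $(\zeta_t+v_t)_{t<n}$ has relative entropy $\frac12\mathbb E\sum_{t<n}|v_t|^2$ with respect to the standard Gaussian. Pinsker's inequality gives
$$
\big|\mathbb E\bar h(\tilde s_n)-\bar{\mathcal P}^n\bar h(\tilde s)\big|\le C\|\bar h\|_\infty|s-\tilde s|.
$$
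Finally, $|\mathbb E\bar h(\tilde s_n)-\bar{\mathcal P}^n\bar h(s)|\le\|\nabla\bar h\|_\infty|\Delta_n|$, and $|\Delta_n|\le C|s-\tilde s|$. ∎

### B.4 Proof of Theorem 3

**Step 1: The two parts of the kernel.** The RKHS of $e^{-|z-z'|}$ is $H^1(\mathbb R)$ with $\|\chi\|^2=\frac12(\|\chi\|_2^2+\|\chi'\|_2^2)$. Let $\ell(x)$ be the $L^2$ distance between the distribution functions of $Z_1(x)$ and $Z_2(x)$, and let $\bar\ell=\sup_x\ell(x)$. Then
$$
\mathrm{MMD}^2_{K^a_\beta}=2\ell^2+\beta\sum_{i=1}^{d_a}\sup_{\|\chi\|\le1}V_{a_i}[\chi]^2 .
$$
Lemma 1 with $A=\gamma$ gives $\ell^+\le\sqrt\gamma\,\bar\ell$.

**Step 2: The gradient part.** Integration by parts and Cauchy–Schwarz give $|U[\phi]|\le\|\phi'\|_2\,\bar\ell$. Fix $\|\chi\|\le1$, choose $\psi$ with $\psi'=\chi$, and set
$$
w(t,s')=\mathbb E_{\varepsilon_\pi}\,U[\psi(t+\gamma\,\cdot)]\big(s',\pi(s',\varepsilon_\pi)\big).
$$
Then $|w|\le\sqrt\gamma\,\|\chi\|_2\,\bar\ell$ and $|\partial_tw|\le\sqrt\gamma\,\|\chi'\|_2\,\bar\ell$. By independence of the noises,
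$$
U^+[\psi](x)=\mathbb E_{\varepsilon_r}\int w\big(r(x,\varepsilon_r),s'\big)\,P(ds'\mid x).
$$
Varying $a$ separately in the transition law and in the reward shows that this function is Lipschitz in $a$, with constant at most
$$
\sqrt\gamma\,\bar\ell\,\big(L_P\|\chi\|_2+L_r\|\chi'\|_2\big)\le\bar\ell\sqrt{2\gamma(L_P^2+L_r^2)} .
$$
By (3), the same number bounds each $|V^+_{a_i}[\chi]|$.

**Step 3: Conclusion.** The squared MMD after one backup is at most $2\bar\ell^{\,2}\gamma\big(1+\beta d_a(L_P^2+L_r^2)\big)$. Since $2\bar\ell^{\,2}\le\overline{\mathrm{MMD}}{}^2_{K^a_\beta}(Z_1,Z_2)$, the inequality follows.

When the factor is below one, the gradients $\nabla_a\mathbb E\psi(T^nZ)$ are uniformly Cauchy with geometric increments. The functions $\mathbb E\psi(T^nZ)$ converge uniformly to $\mathbb E\psi(Z^\pi)$, which identifies the limit. ∎

### B.5 Proof of Corollary 2.1

Put $\chi^y(z)=\exp\big((yz-z^2/2)/\tau^2\big)$. Bayes' rule gives $\widehat G_n=g_n(Z_n+\tau\zeta)$, where
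$$
g_n(y)=\frac{\mathbb E[\chi^y(Z_n)\nabla Z_n]}{\mathbb E\chi^y(Z_n)} .
$$
The quantities $\|\chi^y\|_{H^m(I)}$, $\|\partial_y\chi^y\|_{H^m(I)}$ and $\sup_I1/\chi^y$ are all at most $Ce^{C|y|}$. Summing (9) gives $|\mathbb E[\chi(Z_n)\nabla Z_n]|\le C\|\chi\|_{H^m}$ for all $n$. Together with (9) and the quotient rule, this yields
$$
|g_n'(y)|\le Ce^{C|y|},\qquad|g_{n+1}(y)-g_n(y)|\le C\lambda^ne^{C|y|}.
$$
Realize all the $Z_n$ on one trajectory and use the same $\zeta$. Then $|Z_{n+1}-Z_n|\le2B\gamma^n$, and $\gamma<\lambda$, so
$$
|\widehat G_{n+1}-\widehat G_n|\le C\lambda^ne^{C|\zeta|}.
$$
The right side has all moments. Thus $\widehat G_n$ converges in every $L^p$ to a limit $\widehat G^\pi$, with error $O(\lambda^n)$ uniformly in $x$. This coupling gives the Wasserstein bound. Finally, $\mathbb E\widehat G_n=\mathbb E\nabla Z_n\to\nabla Q^\pi$ by Theorem 2. ∎

## Appendix C. Results on the world model

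**Lemma 3 (Triangular sampling).** *Let $\nu(y\mid w)\ge\delta>0$ be a density on $[0,1]^k$ that is $C_b^1$ in $(y,w)$. For $u$ uniform on $(0,1)^k$, there is a map $Y(w,u)\sim\nu(\cdot\mid w)$, $C^1$ in $w$, with*
$$\|\partial_wY\|\le C\|\nabla_w\nu\|_\infty.$$
*The constant depends only on $k$, $\delta$ and an upper bound for $\|\nabla_y\nu\|_\infty$.*

*Proof.* Let $\nu_i$ be the marginal density of the first $i$ coordinates, with $\nu_0=1$. The marginals inherit the lower bound and the derivative bounds. Define $Y_1,\dots,Y_k$ successively by
$$
\int_0^{Y_i}\nu_i(Y_{<i},t\mid w)\,dt=u_i\,\nu_{i-1}(Y_{<i}\mid w).
$$
This inverts the conditional distribution functions, so $Y$ has the required law. The implicit function theorem makes $Y$ continuously differentiable in $w$. Differentiating the equation gives
$$
\delta\,|\nabla_wY_i|\le2\|\nabla_w\nu\|_\infty+2\|\nabla_y\nu\|_\infty\sum_{j<i}|\nabla_wY_j| .
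$$
Induction on $i$ finishes the proof. ∎

In particular, the environments of Theorem 4 and Section 6 admit one-step world models.

### C.1 Proof of Theorem 4

**Step 1: Fixing the policy noise.** We may assume $\delta<1$ and $N\ge2$. Draw the $N$ policy noises and condition on them. All bounds below are uniform in their values. The states then form a time-inhomogeneous Markov chain with path density
$$
\nu(s_1,\dots,s_N\mid x)=\prod_{t=1}^Nq(s_t\mid x_{t-1}),\qquad x_t=\big(s_t,\pi(s_t,\varepsilon_{\pi,t})\big)\quad(t\ge1).
$$

**Step 2: Mixing.** Let $h_y(s)$ be the density of $s_N$ at $y$ given $s_1=s$. It is obtained by applying $N-2$ transition operators to a function with values in $[0,\|q\|_\infty]$. Each transition dominates $\delta$ times the uniform law, so it multiplies the oscillation $\sup-\inf$ by at most $1-\delta$.

The endpoint density is $q_N(y\mid x)=\int q(s\mid x)h_y(s)\,ds$. Since $\int\nabla_xq(s\mid x)\,ds=0$,
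$$
|\nabla_xq_N|\le\|\nabla_xq\|_\infty\|q\|_\infty(1-\delta)^{N-2}.
$$
Also $q_N(y\mid x)=\mathbb E\,q(y\mid x_{N-1})$. Hence $q_N\ge\delta$ and $|\nabla_yq_N|\le\|\nabla_{s'}q\|_\infty$.

**Step 3: Sampling the endpoint.** Apply Lemma 3 to $q_N$ to sample $s_N$. This gives
$$
\|\partial x_N/\partial x\|\le C(1+L_\pi)(1-\delta)^N,
$$
where $C$ depends only on $k$ and $q$. Choose $N=O(\log(2+L_\pi))$ so that the right side is at most one.

**Step 4: Filling in the path.** The conditional density of $(s_1,\dots,s_{N-1})$ given $(x,s_N)$ is $\nu/q_N$. It is $C_b^1$ and bounded below. Sample it by Lemma 3 with fresh noise. The composite map is an $N$-step world model.

**Step 5: Contraction and fixed point.** The linear part of $T_N$ is $\gamma^N\operatorname{diag}\big(1,(\partial x_N/\partial x)^\top\big)$, whose norm is $\gamma^N$. Lemma 1 gives both inequalities and uniqueness.

For existence, concatenate independent blocks. Every endpoint Jacobian has norm at most one, so the discounted reward of block $j$ has $C^1$ norm at most $C\gamma^{Nj}$. The sum over blocks is therefore a critic. It has the return laws of $Z^\pi$, and splitting off the first block shows that its Sobolev law is fixed. ∎

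### C.2 Proof of Proposition 3

The distribution function of $s'$ is $y-\frac12\sin(Ma)\,y(1-y)$. Let $f$ be any one-step model. For continuous $\chi$, differentiating $\mathbb E\psi(f)$ with $\psi'=\chi$ gives
$$
\mathbb E[\chi(f)\,\partial_af]=\frac M2\cos(Ma)\int_0^1\chi(y)\,y(1-y)\,dy .
$$
Take $\chi(y)=|\cos(My)|$. Integration by parts gives $\big|\int_0^1\cos(2My)\,y(1-y)\,dy\big|\le\frac1{4M}$. Since $M\ge4$,
$$
\int_0^1\chi(y)\,y(1-y)\,dy\ge\int_0^1\cos^2(My)\,y(1-y)\,dy\ge\frac1{12}-\frac1{8M}\ge\frac1{20}.
$$
Thus $\mathbb E[\chi(f)\,|\partial_af|]\ge\frac M{40}\chi(a)$. The same computation for the closed-loop map $\bar f(s,\varepsilon)=f((s,s),\varepsilon)$ gives $\mathbb E[\chi(\bar f)\,|\partial_s\bar f|]\ge\frac M{40}\chi(s)$.

The derivative $\partial_as_n$ is one factor $\partial_af$ times $n-1$ factors $\partial_s\bar f$. Conditioning successively, starting from the last transition, we obtain
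$$
\mathbb E|\partial_as_n|\ge\mathbb E\big[\chi(s_n)\,|\partial_as_n|\big]\ge(M/40)^n\chi(a).
$$
Taking $a=0$ proves $\rho_1^a\ge M/40$. ∎
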